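# Auditing the Keyholders

Claude

*Autonomous unpublished manuscript*

### or
# The Query Complexity of Testing Monotone DNF at Small Distances

**Abstract**

We study the number of queries needed to decide whether $f:\{0,1\}^n\to\{0,1\}$ is a monotone DNF with at most $\ell$ terms, or is $\epsilon$-far from every such formula under the uniform distribution. Parnas, Ron and Samorodnitsky showed that this number is independent of $n$, and the best published bound is $\tilde O(\ell/\epsilon)$.

We prove that for $\epsilon=\ell^{-a}$, with any fixed $a>1/2$, the complexity is $\tilde\Theta(\sqrt\ell/\epsilon)$. If only functions far from every monotone DNF with $\ell+\Delta$ terms must be rejected, where $\sqrt\ell\le\Delta\le\ell$, then for fixed $a\ge1$ it is $\tilde\Theta(\ell/(\Delta\epsilon))$. The dependence on $\ell$ eventually disappears, and we locate the point where this happens. The complexity is $\ell^{1/2\pm o(1)}/\epsilon$ as long as $1\le a=o(\log\ell/\log\log\ell)$, and it is $\Theta(1/\epsilon)$ once $a$ exceeds a constant multiple of $\log\ell$.

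## 1 Introduction

The vault of a certain bank opens whenever all members of some authorized team turn their keys. Regulations allow at most $\ell$ teams. An auditor may ask any set of employees to turn their keys and observe whether the door opens. He has no need for the list of teams. He only has to certify that the door behaves like a lawful one on all but an $\epsilon$-fraction of the possible sets. Since this is a vault, $\epsilon$ is very small. How many trials does the audit take?

The auditor is testing whether a function $f:\{0,1\}^n\to\{0,1\}$ is a *monotone DNF with at most $\ell$ terms*. This problem was introduced by Parnas, Ron and Samorodnitsky [PRS01], who solved it with $\tilde O(\ell^4/\epsilon^3)$ queries, independently of $n$. They conjectured that the dependence on $\ell$ can be lowered. They also asked whether it becomes polylogarithmic when the tester need only reject functions that are far from having $c\cdot\ell$ terms.

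Later work reduced the complexity to $\tilde O(\ell/\epsilon)$ [PRS02, Bsh20]. This is the natural cost of *finding* the terms: there are $\ell$ of them, and each may take $1/\epsilon$ samples to appear. One may ask whether a tester has to pay this product, or whether the sum $\ell+1/\epsilon$ is enough. We show that when $\epsilon$ is polynomially small, the answer is neither.

### 1.1 Our Results

Write $\epsilon=\ell^{-a}$. The notation $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in $\ell/\epsilon$. Testers may be adaptive and have two-sided error, and we count queries only. A tester has *slack* $\Delta$, where $0\le\Delta\le\ell$, if it need only reject functions that are $\epsilon$-far from every monotone DNF with $\ell+\Delta$ terms. Let $D=\max\{\Delta,\sqrt\ell\}$, so that $\ell/D=\sqrt\ell$ in the standard problem. We prove the following.

- A lower bound of $\frac{\ell}{D\epsilon}(\log\ell)^{-(3a+7)}$ queries, for large $\ell$ and $\ell^{-\log\ell}\le\epsilon\le D/(\ell\log^5\ell)$ (Theorem 1).
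- A tester with $\tilde O\big(\ell+\frac{\ell}{D\epsilon}\big)$ queries, for all $\ell$ and $\epsilon$ (Theorem 3).
- A tester with $O(1/\epsilon)$ queries and no slack, for $a\ge C\log\ell$, where $C$ is an absolute constant (Theorem 4).
- A lower bound of $\Omega(\sqrt\ell/\epsilon)$ for testing *general* $\ell$-term DNF, for large $\ell$ and every $\epsilon\le\ell^{-3}$ (Theorem 2). Thus the previous item depends on monotonicity.

For monotone DNF without slack, these bounds give the following picture.

| Range of $a$ | Query complexity |
|---|---|
| fixed $a>1/2$ | $\tilde\Theta(\sqrt\ell/\epsilon)$ |
| $1\le a=o(\log\ell/\log\log\ell)$ | $\ell^{1/2\pm o(1)}/\epsilon$ |
| $a\ge C\log\ell$ | $\Theta(1/\epsilon)$ |

For fixed $a\ge1$ the bounds match for every slack. For $\epsilon\le1/\ell$, a constant-factor slack leaves only a polylogarithmic dependence on $\ell$, which answers the question of [PRS01] in this range. We also show that for fixed $a>0$, both learning and testing with one-sided error require $\ell/\epsilon$ queries up to polylogarithmic factors (Corollary 4). Our results do not determine the complexity for constant $\epsilon$.

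**Techniques.** The lower bound uses a short monotone DNF with very many maximal zeros. Any of these zeros can be turned into a new term without affecting any other input, so a tester is forced to count them by sampling.

The first tester assigns each positive input to the first term it satisfies, and estimates the number of terms from the waiting times between their appearances. The waiting times are long, but they can be measured cheaply. We query a sample only when the terms found so far predict that it belongs to the term under study. If the prediction is wrong, we discover a new term, and this can happen at most $\ell$ times.

The second tester rests on a converse to the lower bound construction. A long term can hide only near the boundary of the known terms, and a short DNF has few points of very high sensitivity. We search those points more heavily.

### 1.2 Related Work

**Testing DNF.** The bound of [PRS01] was improved to $\tilde O(\ell^2/\epsilon)$ in the journal version [PRS02]. Testing by implicit learning [DLM+07] led to $\tilde O(\ell/\epsilon^2)$ [CGM11] and then to Bshouty's $\tilde O(\ell/\epsilon)$ [Bsh20]. Lower bounds for testing DNF size at constant distance appear in [DLM+07, CGM11, BBM12]. Such bounds cannot exceed $\tilde O(\ell)$, and we know of no earlier lower bound for this problem in which $\ell$ and $1/\epsilon$ multiply. Distance-sensitive lower bounds for other properties are given in [BrH13].

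Bshouty and Haddad [BH26] show that several classes are testable with $O(1/\epsilon)$ queries for sufficiently small $\epsilon$, and they indicate an extension to monotone DNF. Their route goes through exact learning, which for this class requires exponentially many membership queries in $\ell$ [Ang88]. We show that the true threshold is quasi-polynomial. Their introduction also lists general $\ell$-term DNF among the classes that admit no lower bound $\phi(\ell)/\epsilon$ with $\phi$ unbounded. Theorem 2 shows that this remark does not hold for that class. Their theorems on subclasses of juntas are not affected.

**Sources of the techniques.** Hiding a term among the maximal zeros of a fixed formula is Angluin's idea [Ang88]. We use it with the block thresholds familiar from depth-three formulae for majority [KPPY84]. Merging the variables in random blocks goes back to [FKR+04, CGM11, Bsh20]. We prove a version that requires no further queries.

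Assigning an input to its first term is due to Karp and Luby [KL83]. Our estimator is of the Horvitz–Thompson type [HT52], and is related to support size estimation with a probability oracle [CR14]. The sensitivity bound in Section 6 combines the satisfiability coding lemma [PPZ99] with Schuler's width reduction [Sch05].

### 1.3 Organization

Section 2 contains preliminaries, and Section 3 proves the lower bounds. Section 4 removes the dependence on $n$. The two testers are presented in Sections 5 and 6.

## 2 Preliminaries

Logarithms are in base 2. We identify a string with its set of ones, and a monotone term with its set of variables. A *minterm* of a monotone function is a minimal set on which it equals 1. We write $\mu_p$ for the product distribution with bias $p$, and $\mu=\mu_{1/2}$. Throughout, $\ell\ge2$ and $0<\epsilon\le1/2$.

**Definition 1 (The class)** *Let $\mathcal M_\ell$ be the class of monotone functions with at most $\ell$ minterms, including the two constants. A function is* $\epsilon$-far *from a class under a distribution if it disagrees with each member with probability greater than $\epsilon$. The default distribution is $\mu$.*

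**Definition 2 (Testing with slack)** *For an integer $0\le\Delta\le\ell$, let $Q(\ell,\Delta,\epsilon)$ be the least number of queries that suffices, for every $n$, to accept each $f\in\mathcal M_\ell$ and to reject each $f$ that is $\epsilon$-far from $\mathcal M_{\ell+\Delta}$, both with probability at least $2/3$. We put $s=\ell+\Delta$ and $D=\max\{\Delta,\sqrt\ell\}$.*

For small $\epsilon$ one always has $Q=\Omega(1/\epsilon)$. Indeed, a tester must distinguish the constant 0 from a random function of density $3\epsilon$ on many variables.

**Definition 3 (First terms)** *Order the subsets $T$ of $[R]$ by the value of $\sum_{i\in T}2^i$. Fix a width bound $w$. For any $g:\{0,1\}^R\to\{0,1\}$ and any $x$ with $g(x)=1$, define $\mathrm{first}(x)$ by the following deterministic procedure.*

*Start with $S=\emptyset$ and $j=R$. While $g(S)=0$, use binary search to find $i\le j$ such that*
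$$g(S\cup(x\cap[i-1]))=0\quad\text{and}\quad g(S\cup(x\cap[i]))=1 ,$$
*add $i$ to $S$, and set $j=i-1$. If $|S|$ ever exceeds $w$, return $\bot$. Otherwise return the final $S$.*

**Claim 1** *The procedure makes $O(w\log R)$ queries and returns $\bot$ or a subset of $x$. If $g$ is monotone, it returns the first minterm contained in $x$ when that minterm has size at most $w$, and returns $\bot$ otherwise.*

**Proof:** The invariant $g(S\cup(x\cap[j]))=1$ makes each search possible, and the index found lies in $x$. For monotone $g$, the procedure determines the elements of the first subset of $x$ on which $g=1$, from largest to smallest. This subset is a minterm because every set precedes its proper supersets. ■

We use two standard facts from Fourier analysis; see [OD14, Chapters 4 and 9].

- *Bonami's inequality.* A polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $\mathbf E[P^4]\le9^d\,\mathbf E[P^2]^2$.
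- *Concentration of DNF* [LMN93]. For $\eta\le1/2$ there is $d=O(w\log(1/\eta))$ such that every $\pm1$-valued DNF $H$ of width at most $w$ satisfies $\sum_{|A|>d}\hat H(A)^2\le\eta^2$.

## 3 The Lower Bounds

**Theorem 1** *Let $\ell$ be sufficiently large, and let $\epsilon=\ell^{-a}$ satisfy $a\le\log\ell$ and $\epsilon\le D/(\ell\log^5\ell)$. Then*
$$Q(\ell,\Delta,\epsilon)\ \ge\ \frac{\ell}{D\epsilon}\,(\log\ell)^{-(3a+7)} .$$

The proof uses two lemmas. The first says that surplus minterms imply distance. The second says that counting by sampling is expensive.

**Lemma 2** *If a monotone $f$ on $n$ variables has at least $s+D$ minterms, then every DNF with at most $s$ terms differs from $f$ on at least $D/(n+1)$ points.*

**Proof:** Call a minterm $x$ *intact* if the DNF agrees with $f$ at $x$ and at every $x\setminus\{i\}$. A point of disagreement spoils at most $n+1$ minterms. If $x$ is intact, then it satisfies some term, and the unnegated variables of that term are exactly those of $x$. Hence at most $s$ minterms are intact. ■

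**Lemma 3** *Let $\ell$ be large, let $\ell/2\le k\le\ell$, and let $P$ be a set of size $N\ge46\ell$. For $j=0,1$, let $S_j$ contain each point of $P$ independently with probability $u_j$, where*
$$u_0=\frac{k-10\sqrt\ell}{N},\qquad u_1=\frac{k+22D}{N}.$$
*Then $\Pr[|S_0|\le k]\ge0.99$ and $\Pr[|S_1|\ge k+2D]\ge0.94$. An algorithm whose acceptance probabilities on $S_0$ and $S_1$ differ by at least $1/4$ makes $\Omega(N\ell/D^2)$ membership queries.*

**Proof:** The two sizes have variances at most $\ell$ and $23\ell$, so the first part follows from Chebyshev's inequality. Each new query returns an independent bit of bias $u_j$. Since $\ell/(2N)\le u_1\le1/2$, the Kullback–Leibler divergence between the two bits is at most
$$\frac{(u_1-u_0)^2}{u_1(1-u_1)}\le\frac{4096D^2}{N\ell}.$$
The second part follows from the chain rule and Pinsker's inequality. ■

**Proof of Theorem 1:** Let $n$ be the largest integer with $(n+1)2^n<D/\epsilon$. Then
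$$\log\ell\le n\le(1+a)\log\ell\qquad\text{and}\qquad 2^n\ge\frac{D}{2(n+2)\epsilon}.$$
Let $m=\lfloor\frac12\log\ell\rfloor$ and $t=\lceil n/m\rceil$, so that $2\le t\le3a+4$. Split $[n]$ into $t$ blocks of nearly equal sizes, each between 2 and $m$.

Let $h(x)=1$ if $|x\cap B|>\lfloor|B|/2\rfloor$ for some block $B$. The function $h$ has $\ell_0\le t\,2^m\le\ell/2$ minterms. Its maximal zeros form the set
$$P=\{x:\ |x\cap B|=\lfloor|B|/2\rfloor\text{ for every block }B\}.$$
A middle binomial coefficient is at least $2^{|B|}/(|B|+1)$. Therefore
$$N:=|P|\ \ge\ 2^n(\log\ell)^{-t}\ \ge\ \frac{D}{4\epsilon}(\log\ell)^{-(3a+6)}.\tag{1}$$

We check that $N\ge46\ell$. If $t\le3$, then $2(n+2)\le4\log\ell$, and the assumption $D/\epsilon\ge\ell\log^5\ell$ gives $N\ge\frac14\ell\log\ell$. If $t\ge4$, then $n>3m$ and $N\ge2^{n(1-2(\log\log\ell)/m)}\ge\ell^{1.4}$.

For $S\subseteq P$, let $f_S$ be the disjunction of $h$ and the terms in $S$. The minterms of $h$ together with the points of $P$ form an antichain, since each of the former lies in one block and each of the latter meets all blocks. Thus $f_S$ has exactly $\ell_0+|S|$ minterms. Moreover, $f_S$ equals $h$ outside $P$, and on $P$ it is the indicator of $S$. A query to $f_S$ can therefore be answered with at most one membership query to $S$.

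Apply Lemma 3 with $k=\ell-\ell_0$. If $|S|\le k$, then $f_S\in\mathcal M_\ell$. If $|S|\ge k+2D$, then $f_S$ has at least $s+D$ minterms, and by Lemma 2 it is $\epsilon$-far from $\mathcal M_s$. So a tester accepts $f_{S_0}$ with probability at least $0.66$, and accepts $f_{S_1}$ with probability at most $0.4$. It must make $\Omega(N\ell/D^2)$ queries, and Equation (1) completes the proof. ■

The same functions show that the savings in Section 5 require two-sided error, and are not available to learners.

**Corollary 4** *Let $\ell$ be large and $\ell^{-\log\ell}\le\epsilon=\ell^{-a}\le1/\log^5\ell$. Each of the following requires at least $\frac\ell\epsilon(\log\ell)^{-(3a+7)}$ queries: testing $\mathcal M_\ell$ with one-sided error, even with slack $\ell$; and learning $\mathcal M_\ell$ to error $\epsilon$ under $\mu$.*

**Proof:** Use the construction with $D=\ell$, and suppose that at most $N/1000$ queries are made. On $f_{S_1}$, a tester finds at most $0.023\ell$ points of $S_1$ in expectation. With probability at least $0.95$ it finds at most $k$ of them. Its answers are then consistent with a member of $\mathcal M_\ell$, so a one-sided tester must accept.

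On $f_{S_0}$, condition on the transcript of a learner. Its hypothesis errs on each unqueried point of $P$ independently, with probability at least $u_0$. With probability $1-o(1)$ it errs on at least $\ell/4>\epsilon2^n$ points. ■

When negations are allowed, the function $h$ is not needed and nothing is lost.

**Theorem 2** *For sufficiently large $\ell$ and every $\epsilon\le\ell^{-3}$, testing the class of all DNF with at most $\ell$ terms requires $\Omega(\sqrt\ell/\epsilon)$ queries.*

**Proof:** Let $n$ be the largest integer with $2^n<\sqrt\ell/\epsilon$, so that $2^n\ge\ell^3$. Apply Lemma 3 with $P=\{0,1\}^n$, $k=\ell$ and $D=\sqrt\ell$, and let $f$ be the indicator of $S_j$. If $|S_0|\le\ell$, then $f$ is in the class.

The expected number of pairs in $S_1$ at Hamming distance at most 2 is at most $(23\ell)^2n^2/2^n\le0.01$. Suppose there is no such pair and $|S_1|\ge\ell+2D$, and consider any DNF with at most $\ell$ terms. At most $\ell$ points of $S_1$ are covered by terms of size $n$. Each other point of $S_1$ is either uncovered or has a covered neighbor. Either way it yields an error, and these errors are distinct. So $f$ is $\epsilon$-far from the class. The acceptance probabilities differ by at least $0.66-0.41$, and Lemma 3 applies. ■

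## 4 Removing the Dependence on $n$

For $\pi:[n]\to[R]$, let $f_\pi(Y)=f(Y_{\pi(1)},\dots,Y_{\pi(n)})$. A query to $f_\pi$ costs one query to $f$, and $f\in\mathcal M_\ell$ implies $f_\pi\in\mathcal M_\ell$. We show that distance is preserved as well. Let $\nu$ be the uniform distribution on the strings in $\{0,1\}^R$ of weight $R/2$.

**Lemma 5** *Let $R=2^{\lceil C\log^3(s/\epsilon)\rceil}$, where $C$ is a sufficiently large constant, and let $\pi$ be uniformly random. If $f$ is $\epsilon$-far from $\mathcal M_s$, then with probability at least $0.99$ the function $f_\pi$ is $\epsilon/2$-far from $\mathcal M_s$ under $\nu$.*

**Proof:** In this proof, bits and function values are written as $\pm1$. Let $\eta=\epsilon/1000$, $w=\lceil\log(s/\eta)\rceil$ and $K=sw$. Let $d$ be the degree given by the concentration of DNF, and put
$$\delta=\frac{\eta}{(K+1)^d},\qquad\tau=\frac{\delta^2}{100\cdot3^d},\qquad r=\frac R2 .$$
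Since $\log(1/\tau)=O(\log^3(s/\epsilon))$, we may assume $r\ge10^5Kd^2/\tau^4$.

Let $J$ be the union of the sets $S$ with $|S|\le d$ and $|\hat f(S)|\ge\tau$. Then $|J|\le d/\tau^2$. Split the Fourier expansion as $f=f_0+f_1+f_2$. Here $f_0$ collects the sets $S\subseteq J$, the part $f_1$ collects the other sets of size at most $d$, and $f_2$ collects the rest. Note that $f_0=\mathbf E[f\mid x_J]$.

*Pairing the blocks.* Independently of $\pi$, choose a uniform bijection $\varphi:[R]\to[r]\times\{\pm1\}$. Two elements of $[R]$ are *paired* if their images have the same first coordinate. For $y\in\{\pm1\}^r$, define $Y(y)$ by $Y(y)_\beta=\sigma y_j$ when $\varphi(\beta)=(j,\sigma)$. For each fixed $y$, the string $Y(y)$ has distribution $\nu$.

Write $\varphi(\pi(i))=(\rho(i),\sigma_i)$. These values are independent and uniform. For a function $F$ on $\{\pm1\}^n$, let $F^*(y)=F(\sigma_1y_{\rho(1)},\dots,\sigma_ny_{\rho(n)})$. Then $f^*=f_\pi\circ Y$. If $\rho_\oplus(S)$ denotes the set of values that $\rho$ takes an odd number of times on $S$, then
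$$\widehat{F^*}(A)=\sum_{S:\ \rho_\oplus(S)=A}\hat F(S)\prod_{i\in S}\sigma_i .$$

*The parts $f_1$ and $f_2$.* For $S\ne S'$ we have $\Pr[\rho_\oplus(S)=\rho_\oplus(S')]\le1/r$. Applying Bonami's inequality to the signs gives
$$\mathbf E\sum_A\widehat{f_1^*}(A)^4\le9^d\sum_{S,S'}\hat f_1(S)^2\hat f_1(S')^2\Pr[\rho_\oplus(S)=\rho_\oplus(S')]\le9^d\Big(\tau^2+\frac1r\Big).$$

Next let $|S|>d$, and expose $\rho$ on all but $d+1$ elements of $S$. If more than $2d+1$ values have been taken an odd number of times, then $|\rho_\oplus(S)|>d$. Otherwise, except with probability $(d+1)(3d+1)/r$, the remaining elements avoid these values and one another, and again $|\rho_\oplus(S)|>d$. Hence
$$\mathbf E\sum_{|A|\le d}\widehat{f_2^*}(A)^2\le\frac{8d^2}{r}.$$
By Markov's inequality, except with probability $10^{-3}$,
$$|\widehat{f_1^*}(A)|\le\delta\quad\text{and}\quad|\widehat{f_2^*}(A)|\le\delta\qquad\text{for all }|A|\le d.\tag{2}$$

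*Pulling back an approximation.* Suppose that with probability greater than $0.01$, the function $f_\pi$ is within $\nu$-distance $\epsilon/2$ of $\mathcal M_s$. For each such $\pi$, fix an approximating formula and delete its terms of size greater than $w$. Each deleted term has $\nu$-probability at most $2^{-w}$. The resulting formula $h_\pi$ has at most $K$ variables and is within $\nu$-distance $0.501\epsilon$ of $f_\pi$.

Let $H=h_\pi\circ Y$. By Markov's inequality, with probability at least $1/4$ over $\varphi$ we have $\Pr_y[f^*\ne H]\le0.7\epsilon$. So this event has overall probability greater than $1/400$.

We also require that $\pi$ be injective on $J$, and that no element of $\pi(J)$ be paired with an element of $\pi(J)$ or with a variable of $h_\pi$. Since $h_\pi$ does not depend on $\varphi$, this fails with probability at most $|J|^2/R+|J|(|J|+K)/(R-1)<10^{-3}$. We may therefore fix $\pi$ and $\varphi$ for which both of these events and Equation (2) hold.

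The function $H$ is a DNF of width at most $w$ on at most $K$ variables. Separating the degrees up to $d$ from the rest, and using $|f^*-f_0^*|\le2$, we get
$$|\langle f^*-f_0^*,H\rangle|\le2\delta(K+1)^d+2\eta=4\eta .$$
Thus $\langle f_0^*,H\rangle\ge1-1.4\epsilon-4\eta>1-2\epsilon$.

The bits $x_i=Y(y)_{\pi(i)}$, for $i\in J$, are independent and uniform. Every variable of $h_\pi$ is either one of these bits or is determined by the $y_j$ with $j\notin\rho(J)$. Fix those $y_j$ so that the inner product does not decrease. This turns $h_\pi$ into a function $h'\in\mathcal M_s$ of $x_J$ with $\langle f,h'\rangle=\langle f_0,h'\rangle>1-2\epsilon$. This contradicts the assumption on $f$. ■

In the next two sections we test $g=f_\pi$, and we write $\epsilon$ for $\epsilon/2$. It suffices to accept when $g\in\mathcal M_\ell$, and to reject when $g$ is $\epsilon$-far from $\mathcal M_s$ under $\nu$, each with probability at least $0.9$.

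## 5 Counting Terms Without Finding Them All

For a set $T\subseteq[R]$, let
$$A_T=\{x:\ g(x)=1,\ \mathrm{first}(x)=T\},\qquad p(T)=\nu(A_T).$$
In this section a *term* is a set $T$ with $p(T)>0$. If $g\in\mathcal M_\ell$, then there are at most $\ell$ terms, and each of them implies $g$. The algorithm checks both conditions.

Let $b=\lceil\log(200\ell)\rceil$ and $\kappa=10^4b\,\ell/D$. The other parameters are
$$q=\lceil12b\kappa/\epsilon\rceil,\qquad t=160+\lceil\log(q+\ell)\rceil,\qquad\Lambda=\ell^2q .$$
The width bound in Definition 3 is $w=\lceil\log(100\ell(q+(q+\ell)\Lambda))\rceil$. A *scale* is a power of two $L$ with $1\le L\le\ell$. There are at most $b$ scales.

The algorithm maintains a set $\mathcal K$ of known terms, initially empty. It rejects as soon as $|\mathcal K|>\ell$ or a call to $\mathrm{first}$ returns $\bot$.

**Procedure Scan$(T)$**

*Draw strings $x$ from $\nu$ one at a time, until $t$ hits have occurred or $\Lambda$ strings have been drawn. Skip $x$, without any query, unless $T$ is the first member of $\mathcal K$ contained in $x$. If $x$ is not skipped:*

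1. *If $g(x)=0$, or $\mathrm{first}(x)$ comes after $T$, then* reject.
2. *If $\mathrm{first}(x)=T$, record a* hit.
3. *If $\mathrm{first}(x)$ comes before $T$, add it to $\mathcal K$.* (This term is necessarily new.)

**Algorithm 1** Test for Monotone DNF with Slack $\Delta$

1. *Draw $x^1,\dots,x^q$ from $\nu$. For each $x^i$ with $g(x^i)=1$, add $\mathrm{first}(x^i)$ to $\mathcal K$. Let $\mathcal K_0$ be the resulting set.*
2. *For each $i$ with $g(x^i)=1$, run Scan$(\mathrm{first}(x^i))$. Then, while some member of $\mathcal K$ has never been scanned, scan it.*
3. *For $T\in\mathcal K_0$, let $W_T$ be the position of the first hit in the first scan of $T$, counting skipped strings. If there was no hit, let $W_T=\infty$. For each scale $L$, let*
$$Z_L=\sum_{T\in\mathcal K_0}\min\{\lceil W_T/q\rceil,L\}.$$
4. *If $Z_L>\ell+10\sqrt{b\ell L}$ for some scale $L$, then* reject. *Otherwise* accept.

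**Theorem 3** *For all $\ell$, $\Delta$ and $\epsilon$ we have $Q(\ell,\Delta,\epsilon)=\tilde O\big(\ell+\frac{\ell}{D\epsilon}\big)$. In particular, $\mathcal M_\ell$ is testable with $\tilde O(\ell+\sqrt\ell/\epsilon)$ queries.*

List the values $p(T)$ as $p_1\ge p_2\ge\cdots$, and let $p_\bot$ be the $\nu$-probability that $g(x)=1$ and $\mathrm{first}(x)=\bot$. We derive the theorem from two lemmas, which are proved in Subsections 5.1 and 5.2.

**Lemma 6** *If $g\in\mathcal M_\ell$, then Step 4 rejects with probability at most $0.01$. For any $g$ with $\sum_{i>s}p_i\ge\epsilon/4$, the algorithm accepts with probability at most $0.02$.*

**Lemma 7** *Suppose that $g$ is $\epsilon$-far from $\mathcal M_s$ under $\nu$, that $p_\bot<\epsilon/8$, and that $\sum_{i>s}p_i<\epsilon/4$. Then the algorithm accepts with probability at most $0.03$.*

**Proof of Theorem 3:** There are at most $q+\ell$ scans. Let $g\in\mathcal M_\ell$. By the choice of $w$, except with probability $0.01$, no string drawn contains a minterm of size greater than $w$. In that case, by Claim 1, nothing before Step 4 causes rejection. By Lemma 6, the algorithm accepts with probability at least $0.98$.

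Now let $g$ be $\epsilon$-far from $\mathcal M_s$. If $p_\bot\ge\epsilon/8$, then Step 1 rejects with probability at least $0.99$. Otherwise one of the two lemmas applies.

Every string that a scan does not skip yields a hit, a new term, or rejection. So $g$ and $\mathrm{first}$ are evaluated on $O((q+\ell)t)$ drawn strings in total, at a cost of $O(w\log R)$ queries each. ■

### 5.1 Analysis of the Count

**Proof of Lemma 6:** Imagine that each term $T$ is given, in advance, an infinite independent sequence of strings to be used in its first scan. Let $W_T^*$ be the position of the first string of this sequence that lies in $A_T$. Define $Z_L^*$ like $Z_L$, with $W_T^*$ in place of $W_T$ and with the sum over all $T$ for which $A_T$ contains some $x^i$.

Every hit lies in $A_T$, so $Z_L\ge Z_L^*$ whenever Step 3 is reached. If $g\in\mathcal M_\ell$, then $\mathcal K$ consists of minterms, and a scan of $T$ never skips a string of $A_T$. Since $\Lambda\ge Lq$, in this case $Z_L=Z_L^*$.

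A term $T$ enters the sum with probability $\theta=1-(1-p(T))^q$. Independently of this, $\lceil W_T^*/q\rceil$ is geometric with parameter $\theta$, and its truncation at $L$ has mean $(1-(1-\theta)^L)/\theta$. Therefore
$$N_L:=\mathbf E[Z_L^*]=\sum_i\big(1-(1-p_i)^{Lq}\big).$$
The sets $A_T$ are disjoint, so the events that two different terms enter the sum are negatively correlated. The $W_T^*$ are independent, and each summand lies in $[0,L]$. Hence
$$\mathrm{Var}[Z_L^*]\le L\,N_L .\tag{3}$$
If $g\in\mathcal M_\ell$, then $N_L\le\ell$, and by Chebyshev's inequality each scale causes rejection with probability at most $1/(100b)$. This proves the first part.

Now assume $\sum_{i>s}p_i\ge\epsilon/4$. If $qp_{s+1}\ge b$, then the sample of Step 1 meets $A_T$ for each of the $\ell+1$ heaviest terms, except with probability $(\ell+1)e^{-b}\le0.01$. The algorithm then rejects.

Otherwise, let $L$ be the smallest scale with $Lqp_{s+1}\ge b$, or the largest scale if there is none. In both cases $Lqp_i\le2b$ for all $i>s$. Using $1-e^{-u}\ge u/(1+u)$,
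$$\sum_{i>s}\big(1-(1-p_i)^{Lq}\big)\ \ge\ \frac{Lq}{3b}\cdot\frac\epsilon4\ \ge\ L\kappa .$$

We claim that $X:=N_L-\ell\ge100\sqrt{b\ell L}$.

- Suppose $Lqp_{s+1}\ge b$. Then the $s$ heaviest terms contribute at least $s-0.01$, so $X\ge\Delta+L\kappa-0.01$. If $\Delta\ge\sqrt\ell$, then $\Delta+L\kappa\ge2\sqrt{\Delta L\kappa}=200\sqrt{b\ell L}$. If $\Delta<\sqrt\ell$, then $L\kappa=10^4b\sqrt\ell\,L$. Either way the claim holds.
- Suppose $Lqp_{s+1}<b$. Then $L>\ell/2$, so $N_L\ge L\kappa\ge5000\,b\ell$, and the claim holds again.

In particular $X\ge100L$. Acceptance implies $Z_L^*\le\ell+X/10$. By Equation (3), this has probability at most $L(\ell+X)/(0.9X)^2<0.02$. ■

### 5.2 Detecting Terms That Do Not Imply $g$

It remains to treat functions that have few significant terms, but whose terms cover many zeros of $g$. The difficulty is that a scan may skip these zeros because they contain some earlier known term. We show that the earlier term would then be caught.

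**Definition 4 (Sound terms)** *Go over the terms in the order of Definition 3. Let $B_T$ be the set of strings $x\supseteq T$ with $g(x)=0$ that contain no sound term earlier than $T$, and let $m(T)=\nu(B_T)$. The term $T$ is* sound *if $m(T)\le p(T)$.*

**Proof of Lemma 7:** Let $\mathcal H$ consist of the $s$ heaviest terms, or all terms if there are fewer. Let $h\in\mathcal M_s$ be the disjunction of the sound terms in $\mathcal H$.

If $h(x)=1$ and $g(x)=0$, then $x\in B_T$ for the first sound term $T\subseteq x$. Such strings therefore have measure at most $\epsilon/4+\sum_{T\in\mathcal H\text{ sound}}m(T)$. The strings with $h(x)=0$ and $g(x)=1$ have measure at most $\epsilon/8+\epsilon/4+\sum_{T\in\mathcal H\text{ unsound}}p(T)$. Since $g$ is $\epsilon$-far from $h$,
$$\sum_{T\in\mathcal H}\min\{m(T),p(T)\}>\frac{3\epsilon}8 .$$

Let $\gamma=\epsilon/(16\ell)$, and call $T$ *suspicious* if $\min\{m(T),p(T)\}\ge\gamma$. Since $s\gamma\le\epsilon/8$, the suspicious terms contribute at least $\epsilon/4$ to this sum. Define $\xi(x)=\min\{1,m(T)/p(T)\}$ if $x\in A_T$ for a suspicious $T$, and $\xi(x)=0$ otherwise. Then $\mathbf E_\nu[\xi]\ge\epsilon/4$.

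Define the *risk* of a draw in a scan of $T$ as the $\nu$-probability that $g(x)=0$ and $T$ is the first member of the current $\mathcal K$ contained in $x$. Each of the following statements fails with probability at most $0.01$.

1. *We have $\sum_i\xi(x^i)\ge1$.* The sum has mean at least $q\epsilon/4\ge10^4$, and its variance is at most its mean.
2. *Every completed scan of a term $T$ makes at least $\min\{\Lambda,20/p(T)\}$ draws.* The probability of $t$ hits within $t/(8p(T))$ draws is at most $(e/8)^t$, and there are at most $q+\ell$ scans.
3. *If the algorithm accepts, then the total risk of its draws is at most 5.* A draw of risk $u$ causes rejection with probability at least $u$, and $(1-u)e^u\le1$. So $e^{\text{total risk}}\cdot\mathbf 1[\text{no rejection so far}]$ is a supermartingale, and the failure probability is at most $e^{-5}$.

Suppose that all three statements hold and the algorithm accepts. We derive a contradiction. From now on $\mathcal K$ is the final set of known terms, and $v(T)$ is the risk of a draw for $T$ with respect to this set. Risks can only decrease as $\mathcal K$ grows. Hence, summing over all scans,
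$$\sum_{\text{scans}}v(T)\cdot\min\{\Lambda,20/p(T)\}\le5 .\tag{4}$$

We first show that every unsound $T\in\mathcal K$ has $m(T)\le\gamma/(2\ell)$. Let $T$ be an unsound member of $\mathcal K$ with the largest value $m^*=m(T)$. For $x\in B_T$, the first member of $\mathcal K$ contained in $x$ is $T$ or an earlier term, and in both cases it is unsound. So the values $v(T')$, over unsound $T'\in\mathcal K$, sum to at least $m^*$. Each such $T'$ was scanned and has $p(T')<m^*$. Equation (4) now gives $\min\{\Lambda m^*,20\}\le5$. Thus $m^*\le5/\Lambda\le\gamma/(2\ell)$.

It follows that every suspicious $T\in\mathcal K$ is sound. If $x\in B_T$ contains an earlier member $T'$ of $\mathcal K$, then $T'$ is unsound and $x\in B_{T'}$. Since $|\mathcal K|\le\ell$, we obtain
$$v(T)\ge m(T)-\gamma/2\ge m(T)/2 .$$
Also $20/p(T)\le20/\gamma\le\Lambda$. Hence the scan run for $x^i$ contributes at least $10\,\xi(x^i)$ to the sum in Equation (4). That sum is then at least 10, a contradiction. ■

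## 6 Testing at Very Small Distances

The construction of Section 3 loses a logarithmic factor for each block, and it needs about $2a$ blocks. We now show that a loss exponential in $a$ is unavoidable.

**Theorem 4** *There is an absolute constant $c>0$ such that*
$$Q(\ell,0,\epsilon)=O\Big(\frac1\epsilon+\ell^3\log^4(\ell/\epsilon)\cdot\epsilon^{-(1-c/\log\ell)}\Big).$$
*In particular, $Q(\ell,0,\epsilon)=O(1/\epsilon)$ whenever $\epsilon\le\ell^{-C\log\ell}$, for a sufficiently large constant $C$.*

Let $k=3\lceil\log(2\ell)\rceil$. In this section the width bound is $w=\lceil C'\log(\ell/\epsilon)\rceil$ for a large constant $C'$, and $V=(\ell+1)w$. We may assume $R\ge2V^2$. For a set $T$ and a function $h$, let $E(T,h)=\{x:\ x\supseteq T,\ h(x)=0\}$.

The next lemma, proved in Subsection 6.1, finds missing terms faster than uniform sampling does. A *subdistribution* has total mass at most 1, and with the remaining probability a draw returns nothing.

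**Lemma 8** *For every $h\in\mathcal M_\ell$ whose minterms have size at most $w$, there is a subdistribution $\lambda_h$ on $\{0,1\}^R$ such that for every $T\subseteq[R]$:*

1. *If $|T|\le w$, then $\lambda_h(E(T,h))\ge\mu(E(T,h))^{1-1/(80k)}/(16V)$.*
2. *$\lambda_h(\{x:x\supseteq T\})\le(3/4)^{|T|/2}$.*

Let $\beta=\epsilon/(10^4\ell)$ and $\alpha=\beta^{1-1/(80k)}/(16V)$.

**Algorithm 2** Test for Monotone DNF at Very Small Distances

1. *Set $h\equiv0$.*
2. *Make $\lceil\ln(100(\ell+1))/\alpha\rceil$ draws from $\lambda_h$. If none yields a string $x$ with $g(x)=1$ and $h(x)=0$, go to Step 4.*
3. *Compute $\mathrm{first}(x)$ for such a string. If it is $\bot$, or if $\ell$ terms have already been added, then* reject. *Otherwise add it to $h$ and return to Step 2.*
4. *Draw $\lceil5/\epsilon\rceil$ strings from $\nu$.* Accept *if and only if $g=h$ on all of them.*

**Proof of Theorem 4:** We always have $h\in\mathcal M_\ell$. So a function that is $\epsilon$-far under $\nu$ is accepted with probability at most $e^{-5}$.

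Let $g\in\mathcal M_\ell$. The total number of draws is at most $w\cdot\mathrm{poly}(\ell/\epsilon)$. By Item 2 of Lemma 8 and the choice of $w$, except with probability $0.01$, no string drawn in Steps 2 and 4 contains a minterm of size greater than $w$. In that case Step 3 always adds a new minterm of $g$, and never rejects.

By Item 1, except with probability $0.01$, Step 4 is entered only when $\mu(E(T,h))\le\beta$ for every minterm $T$ of size at most $w$. Each of these events depends on at most $V$ variables. A pattern on $V$ variables has $\nu$-probability at most $2^{-V}(1-V/R)^{-V}\le2\cdot2^{-V}$. So the union of the events has $\nu$-probability at most $2\ell\beta$, and Step 4 meets it with probability less than $0.01$. Thus $g$ is accepted with probability at least $0.97$.

The number of queries is $O(1/\epsilon+\ell\log\ell/\alpha+\ell w\log R)$, which gives the stated bound. Finally, let $M=\log(1/\epsilon)\ge C\log^2\ell$. Then $M/\log\ell\ge\max\{C\log\ell,\sqrt{CM}\}$. For large $C$, the factor $2^{cM/\log\ell}$ therefore exceeds $\ell^3\log^4(\ell/\epsilon)$. ■

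### 6.1 Sampling Near the Boundary

For $x$ with $h(x)=0$, call $i\notin x$ *critical* if $h(x\cup\{i\})=1$. Let $c_h(x)$ be the number of critical variables.

**Claim 9** *For $h\in\mathcal M_\ell$ and $1/2\le p\le3/4$,*
$$\sum_{x:\,h(x)=0}\mu_p(x)\,2^{c_h(x)/k}\le2 .$$

**Proof:** Let $U_j$ be the maximum of this sum over monotone DNF on at most $R$ variables that have at most $j$ terms of size greater than $k$.

We first show that $U_0\le1$, following [PPZ99]. Assign the variables in a random order. A variable is *forced* to 0 if the value 1 would complete a term. Otherwise it is set to 1 with probability $p$. Given the order, a zero $x$ of $h$ is produced with probability $\mu_p(x)(1-p)^{-F}\ge\mu_p(x)2^F$, where $F$ is the number of variables forced along the way. A critical variable is forced if it comes last in a term that it would complete, which has probability at least $1/k$. By convexity, $x$ is produced with probability at least $\mu_p(x)2^{c_h(x)/k}$. These probabilities sum to at most 1.

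Now suppose $h$ has a term of size greater than $k$, and let $A$ consist of $k$ of its variables. Let $h'\ge h$ be obtained by replacing this term with $A$. A zero $x\not\supseteq A$ of $h$ is also a zero of $h'$, and $c_{h'}(x)\ge c_h(x)$. The zeros $x\supseteq A$ correspond to the zeros of the restriction of $h$ that sets $A$ to 1, with the same critical variables.

Hence $U_j\le U_{j-1}+p^kU_j$. Since $p^k\le1/(2\ell)$, we conclude that $U_\ell\le(1-\frac1{2\ell})^{-\ell}\le2$. ■

**Proof of Lemma 8:** Let $p_0=1-1/\sqrt2$. With $p$ uniform in $[1/2,3/4]$, define
$$\lambda_h(x)=\frac12\,\mu_{p_0}(x)+\frac14\,\mathbf 1[h(x)=0]\cdot2^{c_h(x)/(2k)}\cdot\mathbf E_p[\mu_p(x)] .$$
By Claim 9 and the Cauchy–Schwarz inequality,
$$\lambda_h(\{x:x\supseteq T\})\le\tfrac12(3/4)^{|T|}+\tfrac14\sqrt{2(3/4)^{|T|}} .$$
This proves Item 2. Taking $T=\emptyset$ shows that the total mass is at most 1.

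For Item 1, write $E=E(T,h)$ and $u=|T|$. We may assume $\mu(E)=2^{-M}>0$. We have $\mu_p(E)=p^u\mu_p(E')$, where $E'$ is a downward closed family of subsets of $[R]\setminus T$.

Suppose first that $u<M/10$. The union of two independent samples from $\mu_{p_0}$ is uniform. Since $E'$ is downward closed, this gives $\mu_{p_0}(E')^2\ge\mu(E')\ge2^{-M}$. Hence $\mu_{p_0}(E)\ge4^{-u}2^{-M/2}\ge2^{-0.7M}$, which suffices.

Now suppose that $u\ge M/10$. Let $\bar c(p)$ be the mean of $c_h$ under $\mu_p$ conditioned on $E$, and let
$$\psi(p)=\sum_{x\in E}\mu_p(x)\,2^{c_h(x)/(2k)}\ \ge\ \mu_p(E)\,2^{\bar c(p)/(2k)} .$$
Differentiating $\mu_p(E')$ one coordinate at a time (the Margulis–Russo formula) gives, for $p\in[1/2,3/4]$,
$$\frac{d}{dp}\ln\mu_p(E)=\frac up-\frac{\bar c(p)}{1-p}\ \ge\ \frac{4u}3-4\bar c(p).$$

If $\bar c(p)<u/4$ on the whole interval, then $\mu_{3/4}(E)\ge e^{u/12}\mu(E)$, and we set $p^*=3/4$. Otherwise let $p^*$ be the first point at which $\bar c(p^*)\ge u/4$. The derivative is nonnegative before $p^*$, so $\mu_{p^*}(E)\ge\mu(E)$. In both cases
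$$\psi(p^*)\ge2^{u/(8k)}\mu(E)\ge\mu(E)^{1-1/(80k)} .$$

The event $E$ and the function $c_h$ together depend on at most $V$ variables. So for $|p-p^*|\le1/(8V)$ we have $\psi(p)\ge(1-\frac1{2V})^V\psi(p^*)\ge\psi(p^*)/2$. A uniform $p\in[1/2,3/4]$ is this close to $p^*$ with probability at least $1/(2V)$. Therefore $\lambda_h(E)\ge\psi(p^*)/(16V)$. ■

## Further Research

Three questions are left open by this work.

- The additive term $\ell$ in Theorem 3 dominates when $\epsilon>1/D$. What is the complexity in that range, and in particular for constant $\epsilon$?
- The dependence on $\ell$ disappears when $\log(1/\epsilon)$ is somewhere between the orders $\log^2\ell/\log\log\ell$ and $\log^2\ell$. Our bounds do not close this gap.
- We have counted queries only, and Lemma 5 uses quasi-polynomially many blocks. Can the same query bounds be achieved in time polynomial in $n$, $\ell$ and $1/\epsilon$?
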